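\documentclass[10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\def\mc{\mathcal}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Zero--One Law for Precedence-Blind Allocation Rules with a Unique Fluid Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A task on a skilled crowdsourcing platform passes through several pools of agents, and allocation schemes often rely on knowing where each step lies in its task. We ask which local rules can do without this information when tasks are chains of steps. A rule may be randomized and may use its whole history. We assume that it serves identical steps in order of arrival, does not stall while work is waiting, and has a fluid limit that is determined by its input. One inequality then decides the question: between two moments at which the pool is empty, the rule must not increase the integral of $x\log x$ over the traffic rates $x$. If the inequality holds at every pool, the system is rate stable whenever each pool could carry slightly more than its load in isolation. If it fails by any margin, then copies of the pool and ordinary first-come-first-served pools form a system in which all loads are as small as desired and the backlog grows linearly with positive probability. Hence a rule of this class that achieves capacity in isolation guarantees either all of the capacity of such systems or none of it.
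\end{abstract}

\section{Introduction}
\label{sec:intro}

Specialized work is seldom done in one place. A document is transcribed, translated and checked, each time by a different group of workers, and it may return to the same group more than once. A large platform would like each group to choose among the steps posted to it by a simple local rule. Such a group sees what a step requires, but it may not know which steps came before or which will follow.

Chatterjee, Borokhovich, Varshney and Vishwanath \cite{CBVV} introduced a model of crowdsourcing with precedence constraints and showed that these constraints do not reduce capacity. Their centralized scheme, a relative of back-pressure \cite{TE}, uses the whole precedence tree. Their decentralized schemes allow contention to be resolved at random, in a fixed order, or by age, but the operator must first rank the steps by depth. One aim of that work is to ask as little as possible of the operator. This leads to our question: which local rules still work when the depth tags are removed?

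Queueing theory has answered this question for particular rules. Static priorities can be unstable below capacity \cite{LK,RS}. So can first-come-first-served (FCFS) with unequal step sizes \cite{B94a}, even at arbitrarily small loads \cite{B94b}, and so can MaxWeight \cite{BDW21} and last-come-first-served \cite{B21}. For FCFS with adversarial arrivals, see \cite{BGL}. Each counterexample is fitted to its rule. Deciding the stability of a given network can be algorithmically impossible \cite{GK}.

On the positive side, Bramson used entropy functions to prove stability for FCFS with equal mean sizes and for head-of-the-line proportional processor sharing \cite{B96a,B96b}. Massouli\'e \cite{M07} treated proportional fairness with Markovian routing. Bramson, D'Auria and Walton \cite{BDW17} proved that proportional fairness with FCFS queues is positive recurrent at all subcritical loads, and raised the same question for other objectives. The closest converse that we know is Walton's theorem that insensitive, maximally stable allocations converge to proportional fairness \cite{W11}. Dieker and Shin \cite{DS} pass from local to global stability by using information on how far each job has traveled.

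We treat a rule as a black box that turns an input stream into an output stream. We call it \emph{passive} if it never makes traffic more bursty, in the sense of an entropy integral. Our main result is that passivity is necessary for stability. It applies to every rule that is FCFS among identical steps, does not stall, and has a unique fluid response. Any violation of passivity by such a rule, however slight, yields a system of chain tasks that is unstable at arbitrarily small loads. The system uses copies of the given pool and FCFS pools of suitable speeds.

In the other direction, passive pools may be combined freely, and they remain rate stable strictly below the loads that they can carry alone. This half is an abstraction of Bramson's entropy argument. Together the two results show that the entropy method is complete for this class of rules, and that spare capacity alone cannot make any other rule of the class safe. The word ``passive'' and the form of the statement are borrowed from control theory \cite{Wil,CH}.

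Sec.~\ref{sec:model} gives the model and Sec.~\ref{sec:notions} the assumptions. Secs.~\ref{sec:passive} and \ref{sec:active} state the two halves of the dichotomy, and Sec.~\ref{sec:examples} applies them to familiar rules. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{System Model}
\label{sec:model}

A system consists of finitely many \emph{pools} of agents, which work at epochs $t=1,2,\dots$. A pool distinguishes $K$ \emph{kinds} of steps, for example by their skill-hour requirements, and keeps one FCFS queue for each kind. The number of steps that it completes per epoch is bounded. How many steps of each kind it completes depends on its agents and on its allocation rule. The rule may be randomized and may use the entire history of the pool's own queues, but it is not told to which task a step belongs. We regard the rule as part of the pool. Different pools use independent randomness.

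Each pool has a capacity region $\mc C\subset\R_+^K$, the set of mean completion vectors that its agents can provide. As in \cite{CBVV}, this set is convex and closed under decreasing coordinates. We take it to be compact with nonempty interior.

A \emph{plain pool of rate $\mu$} has one kind of step. Its numbers of agents at different epochs are i.i.d.\ and bounded, with mean $\mu$. Each agent completes one waiting step if there is one.

There are finitely many task types. A type is a finite chain of steps, each with a specified pool and kind, and it may visit a pool repeatedly. (Any acyclic precedence constraint can be enforced by running the steps as a chain.) Tasks of type $j$ arrive in bounded i.i.d.\ numbers with mean $\lambda_j>0$, independently of the pools. A step joins its queue when its predecessor is completed. Tasks that move from one queue to the same next queue in a single epoch keep their order, and other ties are arbitrary. The system starts empty.

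The \emph{nominal rate} $\Lambda_k$ of kind $k$ at a pool is $\sum_j\lambda_j n_{jk}$, where $n_{jk}$ is the number of such steps in type $j$. The \emph{load} of the pool is the least $\rho$ with $\Lambda\in\rho\,\mc C$.

\section{Notions of Stability}
\label{sec:notions}

\begin{definition}
A system is \emph{rate stable} if the number of unfinished tasks at epoch $t$ is almost surely $o(t)$. It \emph{diverges} if, with positive probability, this number is at least a positive multiple of $t$ for all large $t$.
\end{definition}

Rate stability says that no throughput is lost. It is weaker than the bounded mean backlog required in \cite{CBVV}, and divergence excludes both.

We describe a pool by its behavior on the fluid scale \cite{RS,Dai}. Write $A$ and $B$ for its cumulative input and output, with one coordinate per kind, and $Q=A-B$ for its backlog.

\begin{definition}
\label{def:fluid}
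A \emph{fluid model} of a pool is a family $\mc F$ of pairs $(A,B)$ of continuous nondecreasing functions on compact intervals, with $A\ge B$, that has two properties.
\begin{enumerate}
\item It is closed under restriction to subintervals, translation of time, addition of a common constant, the scaling $(A(ct)/c,B(ct)/c)$, and uniform limits.
\item For all $L,\delta>0$ there is a $T_0$ as follows. Let the pool start empty, in any internal state, and receive a non-anticipating input of at most $L$ steps per epoch. With probability at least $1-\delta$, for every $T\ge T_0$ its input and output on $[0,T]$ are uniformly within $\delta T$ of a member of $\mc F$.
\end{enumerate}
A \emph{path} is a Lipschitz member of $\mc F$ on an interval $[0,T]$ with $A(0)=B(0)=0$. Its rates are denoted by $a=A'$ and $b=B'$.
\end{definition}

Each pool comes with one fixed fluid model. For a plain pool it consists of the pairs in which $B$ is $\mu$-Lipschitz and has slope $\mu$ wherever $Q>0$.

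\begin{definition}
A pool is \emph{determinate} if two paths with the same input have the same output. It is \emph{non-stalling} if, for some $c>0$, it completes a step with conditional probability at least $c$ in every epoch in which it is nonempty.
\end{definition}

In a determinate pool every Lipschitz input has exactly one output, which we call its \emph{response}. It exists because we can feed the pool a discretized copy of the input and pass to a limit. It depends continuously on the input, because the outputs are equicontinuous and $\mc F$ is closed.

\begin{definition}
A vector $\nu$ with positive coordinates is \emph{sustainable} for a pool if every path can be continued, with constant input rate $\nu$, to a time at which $Q=0$. The pool is \emph{efficient} if every interior point of $\mc C$ is sustainable.
\end{definition}

Thus an efficient pool achieves its capacity in isolation.

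\section{Passive Pools}
\label{sec:passive}

We measure the burstiness of a stream $A$ on $[0,T]$ by
\[
\mc E(A)=\sum_k\int_0^T a_k(t)\log a_k(t)\,dt .
\]
Among streams with the same totals, $\mc E$ is larger when the traffic is more concentrated in time.

\begin{definition}
A pool is \emph{passive} if $\mc E(B)\le\mc E(A)$ for every path on $[0,T]$ with $Q(T)=0$.
\end{definition}

This condition concerns one pool alone and does not mention tasks or loads. Plain pools are passive, by Thm.~\ref{thm:tests} below, and they are clearly efficient.

\begin{theorem}
\label{thm:stable}
Suppose that every pool of a system is passive and has a sustainable vector $\nu$ with $\nu_k>\Lambda_k$ for all $k$. Then the system is rate stable.
\end{theorem}

The pools may use different rules, and they need not be determinate.

\section{Pools That Are Not Passive}
\label{sec:active}

Our main result is the converse.

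\begin{theorem}
\label{thm:unstable}
Let $\mc P$ be a determinate, non-stalling pool that is not passive. For every $\rho>0$ there is a system, made of copies of $\mc P$ and of plain pools, in which every pool has load at most $\rho$ and which diverges.
\end{theorem}

In the construction almost all tasks gather into one convoy. The convoy travels around a long ring of plain pools, called hubs, and absorbs new arrivals as it goes. Only a small part of the ring is working at any time, which is why small loads do not help.

Moving from one hub to the next spreads the convoy out by a constant factor, so it must be compressed at every hub. This is the role of $\mc P$. The hub that holds the convoy has an almost constant waiting time, so repeated steps there act as a delay that we can prescribe separately for each task type. With these delays we arrange small packets of tasks into the input on which $\mc P$ violates passivity. The violation says that $\mc P$ reduces the geometric mean of the durations of the packets. Plain pools cannot reduce this mean, but they can equalize the durations almost without raising it. Repeating the two operations compresses every packet by any desired factor.

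Define the \emph{guaranteed load} $\rho^*(\mc P)$ as the supremum of all $\rho\in[0,1]$ such that every system made of copies of $\mc P$ and of plain pools, with all loads below $\rho$, is rate stable.

\begin{theorem}
\label{thm:law}
If $\mc P$ is determinate, non-stalling and efficient, then $\rho^*(\mc P)=1$ when $\mc P$ is passive and $\rho^*(\mc P)=0$ otherwise. Any system that mixes such pools, each with positive guaranteed load, is rate stable whenever all loads are below one.
\end{theorem}

\section{Particular Allocation Rules}
\label{sec:examples}

Passivity can often be decided with one of two tests. The first restates the entropy property of proportional fairness that underlies \cite{M07,BDW17}.

\begin{theorem}
\label{thm:tests}
(a) A pool is passive if, along every path and at almost every time, $b(t)$ maximizes $\sum_{k:Q_k(t)>0}Q_k(t)\log\sigma_k$ over $\sigma\in\mc C$.

(b) If a path of a passive pool has a constant positive input rate $a$ and ends with backlog $q$, then $\sum_k q_k\log\nu_k\le\sum_k q_k\log a_k$ for every sustainable $\nu$.
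\end{theorem}

Consider one agent and two kinds. An epoch of work on kind $k$ completes the oldest step of that kind with probability $1/x_k$, so $\mc C=\{\sigma\ge0:x\cdot\sigma\le1\}$. The three contention rules named in \cite{CBVV} never idle, and so they are non-stalling and efficient. Without depth tags they behave very differently.

\emph{Random.} At each epoch the agent picks a kind with probability proportional to its backlog. This rule satisfies (a), so $\rho^*=1$ by Thm.~\ref{thm:stable}.

\emph{Pre-ordered.} Kind 1 has priority. The response is given by two one-dimensional reflection maps, so the pool is determinate. The input $a=(3/(4x_1),1/(2x_2))$ builds a backlog of kind 2 only, while $\nu_2$ can be close to $1/x_2$. Hence (b) fails and $\rho^*=0$.

\emph{Age-based.} The oldest step is served first. The total work done, $x\cdot B$, is given by a reflection map, and $B(t)=A(s)$ whenever $x\cdot B(t)=x\cdot A(s)$. So the pool is determinate. Take $a_1=a_2$ just above $1/(x_1+x_2)$, which gives $q_1=q_2$, and take $\nu$ close to $(1/(2x_1),1/(2x_2))$. If $x_1\ne x_2$, then $4x_1x_2<(x_1+x_2)^2$ and (b) fails. Thus $\rho^*=0$ however close the two sizes are. If $x_1=x_2$ the pool acts as a plain pool and $\rho^*=1$.

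Now let $\mc C$ be any polytope, and consider a non-stalling MaxWeight pool, for which $b$ maximizes $Q\cdot\sigma$ over $\mc C$. It is determinate, because the Euclidean distance between two backlogs with the same input cannot increase. It is efficient by the usual quadratic drift \cite{TE}. Unless $\mc C$ is a box, some positive vector $q$ has two maximizers of $q\cdot\sigma$. At least one of them, say $b$, does not maximize $\sum_kq_k\log\sigma_k$. The input rate $b+\epsilon q$ has output rate $b$, and it violates (b) for small $\epsilon$. Hence $\rho^*=0$ unless $\mc C$ is a box.

\section{Conclusion}

For determinate, non-stalling pools and chain tasks, an entropy inequality decides whether precedence information can be withheld. A rule that satisfies it keeps its stand-alone throughput in every system of such rules. A rule that violates it has no safe load when it is combined with plain pools.

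The divergent systems constructed here are large and have long tasks, and it would be useful to know how the safe load decays with task length. We also leave open the case of rules whose fluid response is not unique, and whether passivity gives bounded mean backlog as well as rate stability.

\appendices
\section{Proofs}
\label{sec:proofs}

Throughout, $h(x)=x\log x-x$. This function is convex and $h'(x)=\log x$.

\subsection{Proof of Theorem \ref{thm:stable}}

\begin{lemma}
\label{lem:storage}
If $\nu$ is sustainable for a passive pool, then every path on $[0,T]$ satisfies
\[
\sum_k\int_0^T\big(h(b_k)-h(a_k)\big)\,dt\le-\sum_kQ_k(T)\log\nu_k .
\]
\end{lemma}
\begin{IEEEproof}
Continue the path with input rate $\nu$ until it is empty, at time $T'$. The integral over $[0,T']$ equals $\mc E(B)-\mc E(A)\le0$. On $[T,T']$ we have $h(b_k)-h(\nu_k)\ge(b_k-\nu_k)\log\nu_k$, and $b_k-\nu_k$ integrates to $Q_k(T)$.
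\end{IEEEproof}

Fix a sample path on which the arrivals obey the law of large numbers and every pool stays within $o(T)$ of its fluid model on $[0,T]$. Almost every sample path has these properties. Rescale time and counts by any sequence $T\to\infty$. Along a subsequence all counts converge uniformly on $[0,1]$ to Lipschitz functions, and each pool converges to a path. It suffices to show that $Q(1)=0$ at every pool.

A \emph{class} $i$ is a task type together with a position in its chain. Let $A_i$ and $B_i$ be its limiting input and output, and $\lambda_i$ the arrival rate of its type. Put
\[
e_\lambda(x)=h(x)-x\log\lambda+\lambda .
\]
This function is nonnegative and vanishes at $x=\lambda$.

Consider the classes that share one queue $k$, so that $\sum_i\lambda_i=\Lambda_k$. Since the queue is FCFS, we have $A_i=P_i\circ A_k$ and $B_i=P_i\circ B_k$, where $P_i(u)$ is the amount of class $i$ in the first $u$ units of input. The $P_i$ are nondecreasing and sum to $u$. Let
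\[
\kappa(u)=\sum_iP_i'(u)\log\frac{P_i'(u)}{\lambda_i/\Lambda_k}\ge0 .
\]
Almost everywhere $\sum_ie_{\lambda_i}(A_i')=e_{\Lambda_k}(a_k)+a_k\,\kappa(A_k)$, and likewise for the output. Since $B_k(1)\le A_k(1)$, it follows that
\begin{align*}
\sum_i\int_0^1\big(e_{\lambda_i}(B_i')-e_{\lambda_i}(A_i')\big)
&\le\int_0^1\big(e_{\Lambda_k}(b_k)-e_{\Lambda_k}(a_k)\big)\\
&=\int_0^1\big(h(b_k)-h(a_k)\big)+Q_k(1)\log\Lambda_k .
\end{align*}

Sum this over all queues with $\Lambda_k>0$ in all pools. The other queues receive nothing. On the left, the input of each class is the output of its predecessor, and the first class of a chain has input rate exactly $\lambda_i$. The sum therefore telescopes to the output terms of the last classes, and is nonnegative. By Lem.~\ref{lem:storage} the right side is at most $-\sum Q_k(1)\log(\nu_k/\Lambda_k)$. Every logarithm here is positive, so $Q(1)=0$. \hfill$\blacksquare$

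\subsection{Proof of Theorem \ref{thm:unstable}}

The proof has four parts. We put the violation of passivity in a finite form, use it to build a compressor, place the compressor in one stage of a ring, and follow the convoy around the ring.

\medskip\noindent\emph{1) A finite form of the violation.}

\begin{lemma}
\label{lem:slots}
There is an input to $\mc P$ with constant rational rates $a_{ki}$ on the slots $[i-1,i]$, $1\le i\le I$, and rate zero afterwards, whose response is empty at some time $T\ge I$ and has the following property. The lengths $\omega_{ki}$ of the intervals
\[
W_{ki}=\{t\in[0,T]:A_k(i-1)\le B_k(t)\le A_k(i)\}
\]
satisfy $\sum_{k,i:\,a_{ki}>0}a_{ki}\log\omega_{ki}<0$.
\end{lemma}
\begin{IEEEproof}
Take a path on $[0,1]$ that violates passivity, and extend it by zero input to $[0,2]$. Approximate its input rates on $[0,1]$, boundedly and in $L^1$, by rational step functions on equal slots. The values of $\mc E$ on the inputs converge, and the responses converge uniformly. The backlogs at time 1 tend to zero, so the responses are eventually empty at time 2, because $\mc P$ is non-stalling. By convexity, $\mc E$ is lower semicontinuous on the responses. Hence some step input has $Q(2)=0$ and $\mc E(B)>\mc E(A)$.

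Subdivide its slots into slots of length $s\to0$. Fix $k$, and let $\beta$ be the generalized inverse of $B_k$. The slots with positive rate cut $[0,A_k(1)]$ into cells. On the cell of slot $i$, let $g_s$ be the length of the corresponding interval $W_{ki}$ divided by the length $a_{ki}s$ of the cell. Then $g_s\to\beta'$ almost everywhere. Each time lies in at most two of the intervals, so $\int g_s\le4$, and the positive parts of $\log g_s$ are uniformly integrable. Therefore
\[
\limsup_{s\to0}\int\log g_s\,du\le\int\log\beta'\,du=-\int b_k\log b_k\,dt ,
\]
where we substituted $u=B_k(t)$. Also
\[
\sum_ia_{ki}s\log\frac{|W_{ki}|}{s}=\int\log g_s\,du+\int a_k\log a_k\,dt .
\]
The sum of this expression over $k$ is thus negative for small $s$. Rescale by $1/s$.
\end{IEEEproof}

\medskip\noindent\emph{2) The compressor.}

Call a plain pool \emph{$\xi$-regular} on a time interval if its number of agents in each subinterval is within $\xi$ of the mean. Call a copy of $\mc P$ \emph{$\xi$-regular} if two conditions hold. Its input and output are within $\xi$ of a member of $\mc F$. In each subinterval it completes at least $cy-\xi$ steps, where $y$ is the time for which it is nonempty.

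A \emph{line} is a finite list of plain pools and copies of $\mc P$, together with routes for $n$ \emph{packets} of tasks. The tasks of a packet visit some of the pools, once each and in the listed order, as prescribed kinds. They are held for a prescribed delay before each visit and after the last one. Part 3 explains how the delays are produced.

We measure time and numbers of tasks in a common unit, and call a rescaled number a \emph{mass}. A run of the line has \emph{accuracy $\theta$} if the following hold.
\begin{itemize}
\item The unit is at least $1/\theta$, and all pools are $\theta$-regular in that unit.
\item Each packet has mass within $\theta$ of a prescribed value $m$.
\item Each delay of each task is correct to within $\theta$.
\item The steps of all other tasks that are present at these pools during the run have total mass at most $\theta$.
\end{itemize}

\begin{lemma}
\label{lem:line}
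For every $w\in(0,1)$ there are a line, a mass $m$ and a constant $D>0$ with the following property. Consider a run of accuracy $\theta$ on $[-1,D+10]$ in which all tasks enter during $[-\theta,2+\theta]$. For a task $y$ of packet 1, let $t_y$ be its entry time and $\phi_y$ the fraction of that packet that enters no earlier. Put
\begin{equation}
f=\max_y\,(t_y+6\phi_y).
\label{eq:f}
\end{equation}
Then every task of every packet leaves the line within $o(1)$ of $[f+D,f+D+w]$, uniformly over runs as $\theta\to0$.
\end{lemma}
\begin{IEEEproof}
All times and masses below are understood up to $o(1)$. The line is finite and has no feedback, so these errors are passed on only finitely often.

A packet has \emph{width} $v$ if its tasks leave their latest pool within an interval of length $v$ whose position relative to $f$ does not depend on the run. It is \emph{flat} if they also leave at a constant rate over that interval. By choosing the next delays we may move these intervals to any desired relative positions. Adding a common constant makes the delays nonnegative.

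We shall \emph{set aside} some packets until the end. Their number and their widths will be bounded independently of $n$, which is chosen last.

\emph{Entry.} Delay packet $i$ by $3(i-1)$, and send all packets to a plain pool of rate $m/6$. They arrive in disjoint intervals. Packet 1 is finished at time $f\in[6,8]$. Packet $i\ge2$ has arrived in full by time $3i-1\le f+6(i-2)$, so it is served exactly during $[f+6(i-2),f+6(i-1)]$. Thus packet 1 has width 8, and we set it aside. All other packets are flat with width 6. We reserve a bounded number of them as \emph{pilots}.

\emph{Gates.} Suppose that the packets in use form boundedly many groups, where group $j$ is a fraction $\pi_j+O(1/n)$ of them and has width $v_j$. Let $v_j^*$ be positive rationals with
\begin{equation}
\sum_j\pi_j\,v_j/v_j^*<1 .
\label{eq:gate}
\end{equation}
We claim that one plain pool changes the widths to $v_j^*$, with a bounded number of packets set aside.

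Choose $U$ so that each $Uv_j^*$ is an integer, and give the pool rate $Um$. Split group $j$ into blocks of $Uv_j^*$ packets and set aside the remainder. Serving such a block takes time $v_j^*$. First send $z$ pilots simultaneously during $[-6,0]$, where $z/U\ge6+\max_jv_j^*$. They keep the pool busy from time $-6$ until the known time $z/U-6\ge\max_jv_j^*$, and are then set aside.

After time 0 send the blocks one after another, with the packets of a block sharing one interval. Enlarge the $v_j$ slightly, preserving \eqref{eq:gate}, so that these intervals can be separated by gaps. Send the blocks with $v_j\le v_j^*$ first. For large $n$, \eqref{eq:gate} says that the sum of $v_j-v_j^*$ over all blocks is negative. By the chosen order, every partial sum is nonpositive. Each block has therefore arrived in full before the work ahead of it is finished. The pool never idles, and each block leaves at a constant rate in a known interval of length $v_j^*$. This proves the claim. If all the $v_j^*$ equal $v^*$, we take $U=1/v^*$. The blocks are then single packets, so the packets leave flat.

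\emph{Equalization.} Let $v^*$ be any rational larger than the geometric mean $\prod_jv_j^{\pi_j}$. For large $p$,
\[
\sum_j\pi_j(v_j/v^*)^{1/p}=1+\frac1p\sum_j\pi_j\log\frac{v_j}{v^*}+O(p^{-2})<1 .
\]
Use $p$ gates in succession, the $i$th having targets that are close rational approximations of $v_j^{1-i/p}(v^*)^{i/p}$, and the last having target $v^*$. Condition \eqref{eq:gate} holds each time. All packets in use end up flat with width $v^*$.

\emph{Contraction.} Suppose that the packets in use are flat with a rational width $v$, and that all the numbers $a_{ki}v/m$ are integers, with $a_{ki}$ from Lem.~\ref{lem:slots}. To one copy of $\mc P$ send $a_{ki}v/m$ packets as kind $k$ during $[(i-1)v,iv]$, for each $k$ and $i$. Use as many copies as can be filled, and set aside the remaining packets.

As $\theta\to0$, the input to a copy converges to that of Lem.~\ref{lem:slots} scaled by $v$. Since $\mc F$ is closed and $\mc P$ is determinate, the output converges to the scaled response. The backlog at time $vT$ and all later input have mass $o(1)$. By regularity the copy then empties within time $o(1)$, so every task of these packets has left by time $vT+o(1)$. A task sent in slot $(k,i)$ has rank between $vA_k(i-1)$ and $vA_k(i)$ in its FCFS queue. It therefore leaves during $vW_{ki}$.

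The packets now have widths $v\omega_{ki}$, in proportions given by the $a_{ki}$. By Lem.~\ref{lem:slots}, the geometric mean of these widths is less than $\gamma v$ for a fixed rational $\gamma<1$. Equalization makes the packets flat with width $\gamma v$.

Starting from $v=6$, repeat this until $v\le w/3$. The number of rounds, the widths and the number of pilots do not depend on $m$ or $n$. We choose $m$ so that the finitely many numbers $a_{ki}v/m$ are integers. The packets set aside are then bounded in number and width, independently of $n$.

\emph{Exit.} Send the flat packets to a plain pool of rate $m/w$, starting one every $2v$ time units. The first starts a busy period at a known time. Each later one arrives in full before its predecessor is finished, since $3v\le w$. The backlog grows to at least $nw/3-O(1)$ time units. Then send all remaining packets, one after another with gaps. For large $n$ they arrive before this backlog is cleared. All $n$ packets now have width $w$, and the final delays move their intervals to $[f+D,f+D+w]$.
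\end{IEEEproof}

\medskip\noindent\emph{3) One stage of the ring.}

Fix the line of Lem.~\ref{lem:line} for $w=1/1000$. Let $g$ be a large multiple of $n$ and $r\ge4$ a large integer. Put
\[
\ell=100r,\qquad d=1/\ell,\qquad R=2r+10,\qquad D'=D+20,\qquad \mu=gnm/d .
\]
The ring has $J\ge4$ stages, numbered modulo $J$. Stage $s$ has a \emph{hub} $H_s$, which is a plain pool of rate $\mu$. It also has $g$ \emph{row} copies and $g$ \emph{column} copies of the line. All plain pools have binomial availability, with a positive probability of having no agents.

There are $g^2$ task types $(i,j)$, with $1\le i,j\le g$. In stage $s$, to \emph{wait} $x$ means to perform $\lceil x/d\rceil$ consecutive steps at $H_s$. All delays inside the lines are produced in this way. The steps of type $(i,j)$ in stage $s$ are as follows.
\begin{enumerate}
\item Wait $iD'$, then pass through row line $i$ in packet $j \bmod n$.
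\item Wait $(g-i+j)D'$, then pass through column line $j$ in packet $i\bmod n$.
\item Wait $(g-j+1)D'$.
\item \emph{Crossing:} repeat $R$ times the four steps $H_s,H_{s+1},H_{s+1},H_{s+1}$.
\end{enumerate}
A task starts at stage 1 and ends after $P$ full circuits of the ring. Each type has Bernoulli arrivals with mean $\lambda/g^2$.

A task is \emph{ready} for stage $s$ if it is waiting for one of the first $\ell$ steps of that stage. It has \emph{lag} $p$ behind stage $s$ if it is in stage $s-p$, where $1\le p\le J-2$.

\begin{lemma}
\label{lem:stage}
One can choose $g,r$ and constants $c_1,c_2,\theta>0$, independent of $J$, $P$ and $\lambda$, so that the following holds. Suppose that at epoch $\tau$ a set of $N\ge1/\theta$ tasks, the \emph{convoy}, is ready for stage $s$. Suppose that each type makes up a fraction of the convoy within $\theta$ of $1/g^2$, and that at most a third of the convoy ends with this stage. Suppose also that during $[\tau,\tau+c_2N]$ all pools are $\theta N$-regular and at most $\theta N$ other tasks are ever present.

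Then at some $\tau'\in[\tau+c_1N,\tau+c_2N]$ the following hold for the tasks that have not ended.
\begin{enumerate}
\item[(i)] The convoy is ready for stage $s+1$.
\item[(ii)] A task that had lag $p$ at $\tau$ is ready for stage $s+1$ or has lag at most $p-1$ behind it.
\item[(iii)] If $1\le s\le J-2$, a task that arrived in $(\tau,\tau']$ is ready for stage $s+1$ or has lag at most $J-2$ behind it.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put the origin of time at $\tau$, and choose the unit so that the convoy has mass $gnm$. A hub then needs time $d$ to serve the whole convoy once. In a regular plain pool, the waiting time of a step is the backlog ahead of it divided by the rate, up to an error that vanishes with $\theta$.

\emph{The hub as a clock.} Imagine a marker that needs no service and circulates in the queue of $H_s$. Let a clock advance linearly by $d$ during each lap of the marker. A task that stays at the hub is served once per lap. Hence waiting $x$ takes clock time within $2d$ of $x$, however large $x$ is.

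While at most one row or one column of the convoy is away from the hub, a lap lasts $d(1+O(1/g))$, provided that $\theta$ is small in terms of $g$ and $r$. Over a clock interval of length $D'$, clock time and real time then differ by $O(1/g)$.

\emph{Compression.} We follow the $2g$ runs in order. Each takes place while the rest of the convoy is waiting at the hub, as the schedule below shows. Any other task visits a pool of the line only boundedly often during a run, since between two visits it must pass through $H_s$, which takes time at least $d/2$. The accuracy of every run is therefore as small as we please if $g$ and $r$ are large and $\theta$ is then small. We omit the resulting small errors, and use clock time.

Row $i$ enters its line during $[o_i,o_i+1]$, where $o_i=iD'-1$. By Lem.~\ref{lem:line} it leaves during $o_i+f_i+D+[0,w]$, for some $f_i\in[6,7]$. Type $(i,j)$ then enters column line $j$ during
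\[
o_j'+(f_i-6)+[0,w]\subset[o_j',o_j'+2],\qquad o_j'=(g+j)D'+D+5 .
\]
Column $j$ leaves during $o_j'+f_j'+D+[0,w]$, where $f_j'$ is given by \eqref{eq:f}. Consecutive origins are at least $D'$ apart, so each run is over before the next begins.

Measured from $o_j'$, the entry interval of type $(i,j)$ does not depend on $j$. The quantity \eqref{eq:f} is monotone in the entry times and moves with a common shift. Hence the $f_j'$ differ from one another by at most $w$. Column $j$ reaches the crossing during
\[
(2g+1)D'+2D+5+f_j'+[0,w] .
\]
So the whole convoy reaches the crossing within a clock interval of length $2w$, after all runs are over.

Fix $g$ and $r$ so large that, with errors included, this length is less than $(r-1)d=(r-1)/(100r)$. Let $t_0$ be the real time at which the first convoy task reaches the crossing. At that time every other convoy task has at most $r$ hub steps left before the crossing. From now on we use real time, and errors are $o(1)$ as $\theta\to0$.

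\emph{Crossing.} Every hub step takes at most $d+o(1)$. So the whole convoy has entered the crossing by $t_0+rd+o(1)$, and has finished it by
\[
t_2=t_0+(r+4R+1)d .
\]
Until a convoy task finishes the crossing, the two hubs together hold work $d$. At the start of any repetition, one of them holds at least $d/2$, and this work precedes the task's next step there. A repetition thus takes at least $d/2-o(1)$. No convoy task finishes the stage before $t_1-o(1)$, where
\[
t_1=t_0+Rd/2=t_0+(r+5)d .
\]

Put $\tau'=t_2+(3R+1)d$, and measure backlogs as fractions of the convoy. Consider an interval of length $u$ before $\tau'$, after the whole convoy has entered the crossing, in which $H_s$ holds at least $1/4$. Each other task is served at $H_s$ only boundedly often in this interval. So a fraction $u/d-o(1)$ of the convoy moves from $H_s$ to $H_{s+1}$, counted with multiplicity. The flow back is at most $u/d+o(1)$, which is the capacity of $H_{s+1}$. It is also at most $1+u/(3d)+o(1)$, because two returns of a task are separated by three services there.

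By the second bound, the backlog of $H_s$ falls below $1/4$ before time $t_0+(r+3)d$. By the first, it then stays below $1/4+o(1)$. At least two thirds of the convoy remains in the system. So from that time $H_{s+1}$ holds more than $1/3$, and each step there takes at least $d/3$. This remains true at least until some convoy task has completed $\ell$ steps of stage $s+1$, all of which are at $H_{s+1}$. But between $t_1-o(1)$ and $\tau'$ a task completes at most
\[
3(\tau'-t_1)/d+1=42r+202<\ell
\]
such steps. This proves (i).

\emph{Tasks behind the convoy.} All queues are FCFS, so a task cannot overtake a task of its own type that is ahead of it in the ring. The tasks in (ii) and (iii) therefore cannot finish stage $s$ before $t_1-o(1)$. If they finish it by $\tau'$, they are ready for stage $s+1$ by the count just made. This proves (iii).

During $[t_2,\tau']$ the convoy is entirely at $H_{s+1}$. Every other plain pool holds mass $o(1)$, so a step there takes time $o(1)$. A copy of $\mc P$ handles mass $o(1)$ in this interval, because two visits by one task are separated by a step at $H_{s+1}$. By regularity it is nonempty only for time $o(1)$. Thus every step outside $H_{s+1}$ takes time $o(1)$.

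The stages $s-J+2,\dots,s-1$ do not use $H_{s+1}$. A task that had lag $p\ge2$ has therefore finished stages $s-p$ and $s-p+1$ by time $t_2+o(1)$. A task that had lag 1 has at most $3R$ steps at $H_{s+1}$ before the end of stage $s$, so it finishes that stage by $\tau'$. This proves (ii).

Only two stages' worth of steps were counted, so $\theta$ does not depend on $J$. Every lap of the marker lasts at most $2d$, so $\tau'$ lies between two positive constants in the present unit. These give $c_1$ and $c_2$.
\end{IEEEproof}

\medskip\noindent\emph{4) Divergence.}

We may assume $\theta\le1$. Put $\eta=\theta/10$, and choose $J$, $\lambda$ and $P$, in this order, with
\[
J\ge4+\frac{32c_2}{c_1\eta},\qquad(1+2\lambda c_2)^J\le1+\eta,\qquad P=2+\Big\lceil\frac{16}{\lambda c_1J}\Big\rceil .
\]
The capacities of the pools, and the number of visits to a pool in one circuit, do not depend on these parameters. Every load is therefore at most a constant times
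\[
\lambda P\le3\lambda+\frac{16}{c_1J} .
\]
We take $J$ large enough and $\lambda$ small enough that all loads are at most $\rho$.

Let $N_0$ be a large multiple of $g^2$. With positive probability, every type arrives in each of the first $N_0/g^2$ epochs while $H_1$ has no agents. Then $N_0$ tasks are ready for stage 1 and all other pools are empty. Restart time at this point.

Fix a small $\delta>0$. By Def.~\ref{def:fluid} and Azuma's inequality there is a $T_0$, independent of $N_0$, such that the following event has probability at least $1/2$. For every $T\ge T_0$, all pools are $\delta T$-regular on $[0,T]$, and the arrivals of each type in each subinterval of $[0,T]$ are within $\delta T$ of their mean. We work on this event.

Let $X(t)$ be the number of tasks that have entered by time $t$, including the first $N_0$. The horizon $T=t+c_2X(t)$ is at least $T_0$ if $N_0$ is large. For small $\delta$ it is also at most $(3/\lambda+c_2)X(t)$. Hence all errors $\delta T$ are an arbitrarily small fraction of $X(t)$.

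We apply Lem.~\ref{lem:stage} repeatedly. Call a task \emph{stray} if it arrives while the convoy is in stage $J-1$ or $J$. At the start of each stage, let the convoy be the set of non-stray tasks that are ready for it. Write $N$ for its size and $X$ for the current value of $X(t)$. We show by induction that the hypotheses of the lemma hold and that $N\ge X/2$. This is clear at the start.

Suppose that it held at all earlier stages. Each of them lasted between $c_1/2$ and $c_2$ times its initial value of $X$. It therefore multiplied $X$ by a factor between $1+\lambda c_1/4$ and $1+2\lambda c_2$. This has four consequences.
\begin{itemize}
\item In each circuit of the convoy, the arrivals in the last two stages are at most $32c_2/(c_1(J-2))\le\eta$ times those in the others. So there have been at most $\eta X$ stray tasks.
\item By (ii) and (iii), every non-stray task joins the convoy within $J$ stages of its arrival. So at most $\eta X$ of them are present outside the convoy.
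\item At most $2\lambda c_2X\le\eta X$ tasks arrive in the next $c_2N$ epochs.
\item A non-stray task that arrives during circuit $p$ of the convoy ends with circuit $p+P-1$. If it has ended, or ends with the present stage, it arrived at least $(P-1)J$ stages ago. Over that many stages $X$ grows by a factor of at least $(1+\lambda c_1/4)^{16/(\lambda c_1)}\ge8$. So there are at most $X/8$ such tasks.
\end{itemize}
It follows that $N\ge(7/8-2\eta)X\ge X/2$. At most $N/3$ convoy tasks end with the stage, and at most $3\eta X\le\theta N$ other tasks are present during it.

It remains to check the balance of types. The convoy differs by at most $2\eta X\le4\eta N$ tasks from the set of all tasks that entered during the latest $P$ circuits, with the initial tasks counted in the first circuit. In that set the types are equally frequent up to $O(\delta T)$. So their fractions in the convoy are within $\theta$ of $1/g^2$. This completes the induction.

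Throughout each stage, at least $2N/3\ge X/3$ tasks are unfinished. Since $X(t)/t\to\lambda$ and $X$ grows by a factor of at most $1+\eta$ in a stage, at least $\lambda t/4$ tasks are unfinished for all large $t$. The system diverges. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:law}}

If a pool has load below one, then $\Lambda+\epsilon\mathbf 1$ is interior to $\mc C$ for small $\epsilon>0$. For an efficient pool this vector is sustainable. So Thm.~\ref{thm:stable} applies to every system of passive, efficient pools with loads below one, and plain pools are of this sort. This gives $\rho^*(\mc P)=1$ when $\mc P$ is passive. Otherwise Thm.~\ref{thm:unstable} gives $\rho^*(\mc P)=0$. In particular, the pools in the last assertion are all passive, and Thm.~\ref{thm:stable} applies to any mixture of them. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:tests}}

(a) Let $G(q)=\max_{\sigma\in\mc C}\sum_{k:q_k>0}q_k\log\sigma_k$, and let $\sigma(q)$ be a maximizer. The function $G$ is continuous and $G(0)=0$. By strict concavity, $\sigma_k(q)$ is unique, positive and continuous on $\{q_k>0\}$. For small $u>0$,
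\[
G(Q(t+u))-G(Q(t))\le\sum_{k:Q_k(t+u)>0}\big(Q_k(t+u)-Q_k(t)\big)\log\sigma_k(Q(t+u)) .
\]
A term with $Q_k(t)=0$ is at most a constant times $Q_k(t+u)$. In a term with $Q_k(t)>0$, the increment of $Q_k$ lies between $-u\sigma_k(Q(t))-o(u)$ and a constant times $u$. Both $\log\sigma_k$ and $-\sigma_k\log\sigma_k$ are bounded above. Hence the upper right derivative of $G(Q(t))$ is bounded above by one constant at every $t$. So $G(Q(t))$ is a linear function plus a nonincreasing one, and its increment is at most the integral of its derivative.

Almost everywhere on $\{Q_k=0\}$ we have $Q_k'=0$ and $a_k=b_k$. At almost every time, therefore,
\[
\frac{d}{dt}G(Q(t))\le\sum_{k:Q_k>0}(a_k-b_k)\log b_k\le\sum_k\big(h(a_k)-h(b_k)\big).
\]
Integrating over a path with $Q(T)=0$ gives $0\le\mc E(A)-\mc E(B)$. A plain pool is the case $K=1$.

(b) Integrating $h(b_k)-h(a_k)\ge(b_k-a_k)\log a_k$ shows that the left side in Lem.~\ref{lem:storage} is at least $-\sum_kq_k\log a_k$. The claim follows from that lemma. \hfill$\blacksquare$

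\end{document}
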